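# Gaussian Homotopy Reaches the Message Passing Threshold for Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy method optimizes a nonconvex function by smoothing it with a Gaussian kernel and running local search while the smoothing is gradually removed. For tensor PCA, the homotopy path was previously analyzed under an independence conjecture. We give an unconditional analysis that holds for every choice of local search. For a spiked tensor of any order $k$, we find an explicit constant $\lambda_*$ with the following property. If the signal strength is $\lambda n^{k/4}$ with $\lambda>\lambda_*$, the homotopy passes through a range of radii at which the smoothed objective has no spurious local maximum, and it ends at the global optimum. For $k=3$ the constant is $1/\sqrt6$. For odd $k$ it is sharp: below it, spurious local maxima exist at every radius. We then show that this is an instance of a general principle. In mixed spiked tensor models, the homotopy method applied to the log-likelihood attains the accuracy of Bayes-optimal approximate message passing, to any fixed precision, in a number of steps that does not depend on the dimension.

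## 1 Introduction

Local search is the default tool for nonconvex estimation, but on many statistical problems it needs far more signal than the best algorithms. The usual explanation is that the likelihood has many poor local optima. The algorithms that avoid them, such as spectral methods and approximate message passing (AMP), are designed for the model at hand.

It is natural to ask whether one generic change to the objective can close this gap. Anandkumar, Deng, Ge and Mobahi [ADGM17] proposed the homotopy method as such a problem-independent principle, and tested it on tensor PCA. In this paper we show that their proposal is correct for spiked tensor models, down to the constants. Gaussian smoothing followed by arbitrary local search is as accurate as Bayes-optimal AMP.

### 1.1 Homotopy Method

The homotopy method convolves the objective with a Gaussian of radius $t$ and decreases $t$ to zero. At each radius it runs a local search from the previous solution. General guarantees for the method [MF15, HLS16] assume that the smoothed functions are already well behaved.

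For third-order tensor PCA, [ADGM17] proved that the maximizer at infinite smoothing is a good initialization for the power method with noise injection. Their description of the path itself relies on a Strong Independence Conjecture. Later work reached the same order of signal strength with averaged gradients [BCR20], smoothed online SGD [DNGL23], and averaged Markov chains [WDL26, DS26]. Each of these papers follows one particular dynamics. They leave open whether smoothing removes the bad local optima, and how much signal it needs to do so.

### 1.2 Tensor PCA

In the model of [RM14] we observe
$$T=\tau\, v^{\otimes k}+A ,$$
where $v\in\mathbb R^n$ is a unit vector and $A$ has independent standard Gaussian entries. Recovery is statistically possible when $\tau\ge C\sqrt n$, and known efficient algorithms need $\tau$ of order $n^{k/4}$ [HSS15, WEM19]. Any fixed multiple $\lambda n^{k/4}$ can be handled in time $n^{C(\lambda)}$ [Li25, KX25]. Gradient dynamics on the likelihood are only known to succeed from about $n^{(k-1)/2}$ [BGJ20], and the likelihood has a rugged landscape [BMMN19, RBBC19].

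| Method ($k=3$) | Bound on $\tau$ | Scope |
|---|---|---|
| **Homotopy method (this paper)** | $(1+\epsilon)\,n^{3/4}/\sqrt6$ | every local search |
| Homotopy path [ADGM17] | $n^{3/4}\log n$ | assumes a conjecture |
| Homotopy initialization [ADGM17] | $Cn^{3/4}\log n$ | power method with noise injection |
| Smoothed or averaged dynamics [DNGL23, WDL26, DS26] | $\tilde\Omega(n^{3/4})$ | one specific dynamics |
| No smoothing [RM14] | $\tilde\Omega(n)$ | power method, random start |
| Hypergraph counting [Li25] | $\lambda n^{3/4}$, any $\lambda>0$ | not local, time $n^{C(\lambda)}$ |

We also study *mixed* models, in which tensors of several orders share one spike. Here the benchmark for efficient algorithms is the fixed point of the state evolution of AMP [LML+17, SBC+20]. Calculations from statistical physics for the matrix-tensor model find that gradient flow and Langevin dynamics need strictly more signal than AMP [SKUZ19, SBC+20].

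### 1.3 Contributions

Our first result determines when smoothing removes the bad local optima of tensor PCA.

**Theorem 1.1 (informal).** *For every $k\ge3$ there is an explicit constant $\lambda_*$ with the following property. If $\tau=\lambda n^{k/4}$ with $\lambda>\lambda_*$, then over a range of radii the only local maximum of the smoothed objective is near $v$, and the homotopy method finds the global optimum. If $k$ is odd and $\lambda<\lambda_*$, then at every radius there is a local maximum nearly orthogonal to $v$.*

The second half is a statement about the landscape. We do not claim that every local search is trapped below $\lambda_*$, and slower algorithms are known to succeed there.

The constant $\lambda_*$ is the threshold of state evolution once the partial traces of $T$ are taken into account (Remark 2). Our second result shows that this agreement is general.

**Theorem 1.2 (informal).** *Consider any mixed spiked tensor model with a linear observation, or with a matrix observation above the spectral threshold. The homotopy method on the log-likelihood, with any local search, reaches the correlation of Bayes-optimal AMP up to an arbitrarily small error.*

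Our proofs build on the Kac–Rice approach to random landscapes [ABC13, BMMN19, RBBC19]. In particular, a strong external field is known to make a spherical spin glass topologically trivial [Fyo15, BCNS22], and Huang and Sellke [HS23] extended this to approximate critical points. We need a version that allows a nonlinear signal and resolves correlations of size $n^{-1/4}$, which are invisible at the usual exponential scale. We prove it directly.

The closest precedent for Theorem 1.2 is the non-rigorous finding of [SBC+20] that Langevin dynamics approaches AMP in the matrix-tensor model when the tensor term is switched on slowly. Our path also resembles Subag's algorithm for spin glasses without a signal [Sub21], which moves through spheres of growing radius.

## 2 Preliminaries

### 2.1 Tensors and Polynomials

For a tensor $T$ we write $T(x)=T(x,\dots,x)$. All objectives are maximized over the unit sphere, and $\operatorname{grad}$ and $\operatorname{Hess}$ denote the gradient and Hessian on the sphere. The *overlap* of $x$ is $m=\langle x,v\rangle$. We write $Z$ for a standard Gaussian number, $\operatorname{eig}_i$ for the $i$-th largest eigenvalue, and $N=n-1$.

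The order $k$ is fixed, constants $c,C$ do not depend on $n$, and "with high probability" means with probability tending to $1$. We use the following bound [TS14]. If $A$ is a standard Gaussian tensor of order $p\le k$, then with high probability
$$|A(x_1,\dots,x_p)|\le C\sqrt n\quad\text{for all unit vectors }x_1,\dots,x_p.\tag{1}$$

### 2.2 Objective Functions and Local Search

For tensor PCA the objective is $f(x)=T(x)$, whose global maximizer is the maximum likelihood estimator. When $k$ is even, our statements about tensor PCA identify $x$ with $-x$. We ask very little of the local search.

**Definition 1.** A unit vector $x$ is an *$\varepsilon$-local maximizer* of $g$ if $\|\operatorname{grad}g(x)\|\le\varepsilon$ and $\operatorname{Hess}g(x)\preceq\varepsilon I$. An *$\varepsilon$-local search* is any finite sequence of unit vectors that has steps of length at most $\varepsilon$, does not decrease $g$, and ends at an $\varepsilon$-local maximizer.

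Our theorems hold for all such sequences at once, even if they are chosen by an adversary who knows $T$ and $v$.

For a concrete example, let $L\ge1$ bound $g$ and its first three derivatives along geodesics, and let $\varepsilon\le1$. Take a step of length $\varepsilon/L$ along the gradient if its norm exceeds $\varepsilon$. Otherwise take such a step along a direction of curvature above $\varepsilon$, signed to agree with the gradient. Each step gains at least $\varepsilon^3/(3L^2)$, so the search stops after $O(L^3/\varepsilon^3)$ steps.

### 2.3 Gaussian Smoothing for the Objective Function

As in [ADGM17], let $g(x,t)=\mathbb E f(x+ty)$ with $y\sim\mathcal N(0,I_n)$. We use the notation
$$Q=\frac1{t^2\sqrt n},\qquad P(u)=\mathbb E(u+Z)^k .$$
Thus $Q$ increases from $0$ to $\infty$ along the homotopy.

**Lemma 1 (Smoothed Objective).** *We have $g(x,t)=\tau\,\mathbb E(m+tZ)^k+G_t(x)$, where $G_t$ is a centered Gaussian field with the following properties.*

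1. *On the sphere, $\mathbb E\,G_t(x)G_t(x')=\sum_{p\le k}c_p\langle x,x'\rangle^p$. Here $c_p\ge0$, $c_k=1$, and $c_p=0$ when $k-p$ is odd. If $Q=O(1)$, then $c_p$ is $1+o(1)$ times the coefficient of $q^p$ in $Q^{-k}P(Qq)$. If $Q\to\infty$, then $c_p\to0$ for $p<k$.*
2. *With high probability, for all $t$, the function $G_t-G_0$ and its first three derivatives are at most $C\sqrt n\sum_{1\le j\le k/2}Q^{-j}$ on the unit ball.*

The proof is a Gaussian computation, given in Appendix A.1.

## 3 Tensor PCA by Homotopy

In this section we analyze the homotopy method with no modification.

> **Algorithm 1: Homotopy Method**
> **Input:** $T$, radii $t_1>\dots>t_J=0$, a tolerance $\varepsilon$, a unit vector $x^0$.
> **For** $j=1,\dots,J$: let $x^j$ be the end of an $\varepsilon$-local search on $g(\cdot,t_j)$ from $x^{j-1}$.
> **Return** $x^J$.

Define
$$\Lambda(u)=\frac{P'(u)}{u},\qquad \lambda_*=\Big(\inf_{u>0}\Lambda(u)\Big)^{-1/2}.\tag{2}$$
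For even $k$ the infimum is $\Lambda(0)=k\,(k-1)!!$. For odd $k$ the function $\Lambda$ is strictly convex on $(0,\infty)$ and diverges at both ends. We call its minimizer $Q_c$. For $\lambda>\lambda_*$ we let $Q_f<Q_c$ be the solution of $\Lambda(Q_f)=\lambda^2/\lambda_*^4$.

For example, when $k=3$ we have $\Lambda(u)=3(u+1/u)$. Then $\lambda_*=1/\sqrt6$, $Q_c=1$, and $Q_f+1/Q_f=12\lambda^2$.

**Theorem 3.1 (No Spurious Maxima).** *Let $k\ge3$, $\lambda>\lambda_*$ and $\lambda n^{k/4}\le\tau\le n^k$. For odd $k$ let $\mathcal I=(Q_f,Q_c)$. For even $k$ let $\mathcal I=(0,Q_0)$, where $Q_0=Q_0(k,\lambda)>0$ is small enough. Suppose $Q$ stays in a compact subset of $\mathcal I$. Then with high probability $g(\cdot,t)$ has exactly one local maximizer, and every $n^{-k-3}$-local maximizer has overlap $1-o(1)$.*

**Theorem 3.2 (Global Convergence).** *In the same setting, fix a schedule that contains a radius as in Theorem 3.1, and let $\varepsilon=n^{-k-3}$. With high probability, every run of Algorithm 1 from every $x^0$ ends within distance $\varepsilon$ of the global maximizer of $f$. That maximizer has overlap $1-O(n/\tau^2)$.*

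No knowledge of $\lambda$ is needed. The schedule that multiplies $t$ by $1-1/\log n$ from $t=1$ down to $1/n$, and then sets $t=0$, works for every $\lambda>\lambda_*$. With the search of Section 2.2 it runs in polynomial time.

For odd $k$, both the constant $\lambda_*$ and the transition point $Q_f$ are exact.

**Theorem 3.3 (Spurious Maxima).** *Let $k\ge3$ be odd, let $\tau=\lambda n^{k/4}$ with $\lambda>0$ fixed, and let $t=t_n\ge0$. In each of the following cases, with high probability $g(\cdot,t)$ has a local maximizer with $|m|\le n^{-1/4}\log n$:*

1. *$\lambda<\lambda_*$, and $t_n$ is arbitrary;*
2. *$\lambda>\lambda_*$ and $\limsup Q<Q_f$;*
3. *$\lambda$ is arbitrary and $Q\to\infty$, which includes $t=0$.*

So too much smoothing leaves spurious maxima, and so does too little. A fine enough schedule has to pass through the window between the two.

### 3.1 The Profile of a Landscape

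The main idea is to compare the objective with a function of the overlap alone. Let $A_1,\dots,A_k$ be independent standard Gaussian tensors of orders $1,\dots,k$, and let $H_p(x)=A_p(x)/\sqrt N$.

**Definition 2.** A *standard landscape* is a function
$$F(x)=S(m)+H(x),\qquad H=\sum_{p=1}^k\gamma_pH_p,\qquad\sum_p p\gamma_p^2=1,$$
where $S$ is a polynomial. The polynomial and the weights are deterministic and may depend on $n$. We set $L=1+\max_{[-1,1]}(|S'|+|S''|+|S'''|)$ and require $L\le n^{O(1)}$. The *roughness* and the *profile* of $F$ are
$$\beta=\sum_p p(p-1)\gamma_p^2,\qquad V(m)=S(m)+\sqrt{1-m^2}.$$
An overlap $m$ is *tame* if $\beta(1-m^2)<1$.

We write $b(m)=m/\sqrt{1-m^2}$, so that $V'=S'-b$. At tame overlaps, local maximizers of $F$ occur only where $V$ is nearly stationary and nearly concave.

**Lemma 2 (Profile).** *Let $F$ be a standard landscape.*

1. *With high probability, $F(x)\le V(m)+o(1)$ uniformly over the sphere.*
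2. *For all $c_0,\delta\in(0,1)$ there is $c=c(k,c_0,\delta)>0$ such that the following holds for $n^{-1/3}\le\zeta\le c$. With high probability, every $(c\zeta^8/L)$-local maximizer $x$ with $|m|\le1-c_0$ and $\beta(1-m^2)\le1-c_0$ satisfies*
$$|V'(m)|\le\delta|m|+\zeta,\qquad V''(m)\le\delta,\qquad \big|H_p(x)-p\gamma_p\sqrt{1-m^2}\big|\le\delta\ \text{ for all }p.$$

This lemma takes the place of the independence conjecture. It covers all points at once, so the dependence of the iterates on the noise does not matter.

By Lemma 1, up to an additive constant, $g(\cdot,t)/\sqrt{N\sum_p pc_p}$ has the law of a standard landscape. When $Q=O(1)$, its parameters are
$$\sum_p p\gamma_p^2q^{p-1}\sim\frac{P'(Qq)}{P'(Q)},\qquad \beta\sim\frac{QP''(Q)}{P'(Q)},\qquad S'(m)\sim\frac{\tau}{n^{k/4}}\cdot\frac{t\,P'(m/t)}{\sqrt{\Lambda(Q)}},\tag{3}$$
where $\sim$ means that each coefficient is correct up to a factor $1+o(1)$.

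For odd $k$ this explains the window. All overlaps are tame when $Q<Q_c$. Also $S'(m)/|m|$ is asymptotically at least $\lambda/(\lambda_*^2\sqrt{\Lambda(Q)})$, which exceeds $1$ when $Q_f<Q<Q_c$. The profile then has no critical point at small overlap. The proofs are in Appendix A.2.

**Remark 1 (The independence conjecture).** For $k=3$ and $\tau=n^{3/4}\log n$, the conjecture of [ADGM17] asks that $|\langle\nabla A(x),v\rangle|=O(\sqrt{\log n})\|x\|^2$ along the whole path. This fails at the end of a successful path. Let $d$ be the component of $\nabla A(v)$ orthogonal to $v$, so $\|d\|^2=(3+o(1))n$. By stationarity and (1), the global maximizer is $x=v+d/(3\tau)+O(n/\tau^2)$. Expanding around $v$ gives $\langle\nabla A(x),v\rangle=3A(v)+2\|d\|^2/(3\tau)+O(n^{3/2}/\tau^2)$, which is $(2+o(1))n^{1/4}/\log n$.

## 4 Characterizing the Homotopy Path

In Section 3 a single radius made the whole landscape benign. For general models we do not rely on such a radius. We follow the path, and show that it always stays at tame overlaps.

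### 4.1 Mixed Models and Their Smoothing

Fix $\kappa_1,\dots,\kappa_k\ge0$. We observe independent tensors
$$T_p=\kappa_p\sqrt n\,v^{\otimes p}+A_p\quad(1\le p\le k),\qquad\text{and we let}\quad K(q)=\sum_p\kappa_p^2q^p .$$
Up to scaling and an additive constant, the log-likelihood on the sphere is $f(x)=n^{-1/2}\sum_p\kappa_pT_p(x)$.

We assume that $\kappa_1>0$ or $2\kappa_2^2>1$. These are the cases in which AMP can be started from $T_1$ or from the top eigenvector of $T_2+T_2^\top$. The squared overlap of Bayes-optimal AMP follows the state evolution $q\mapsto K'(q)/(1+K'(q))$. It converges to $q_*$, the smallest positive solution of
$$\frac q{1-q}=K'(q).\tag{4}$$
We use (4) only as the definition of $q_*$.

The point $x+ty$ has norm close to $\sqrt{1+nt^2}$, so we scale it back to the sphere. With $\rho=(1+nt^2)^{-1/2}$, the smoothed objective is
$$g_\rho(x)=\mathbb E\,f\big(\rho\,(x+ty)\big).$$
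For a single tensor this is a constant multiple of $g(x,t)$. Infinite smoothing corresponds to $\rho=0$, and no smoothing to $\rho=1$.

We run the homotopy on $g_{\rho_j}$ with $\rho_j=j/J$. It starts at the maximizer $x^0$ of the lowest-order term of $f$, which is the term that dominates for small $\rho$. If $\kappa_1>0$, this is $T_1/\|T_1\|$. Otherwise it is the top eigenvector of $T_2+T_2^\top$. In that case we run both signs, and the theorem refers to the run with $\langle x^0,v\rangle\ge0$.

### 4.2 The Path Reaches the Fixed Point of State Evolution

**Theorem 4.1.** *Let $0<\bar\rho<\sqrt{q_*}$. For every large enough constant $J$ there is a constant $\varepsilon>0$ such that, with high probability, every run of the homotopy with $\varepsilon$-local searches satisfies*
$$\langle x^j,v\rangle\ge\rho_j\qquad\text{for all }j\text{ with }\rho_j\le\bar\rho .$$

Stopping just before $\rho=\sqrt{q_*}$ therefore gives overlap at least $\sqrt{q_*}$, up to any prescribed error. The search of Section 2.2 achieves this with $O(1)$ gradient and Hessian evaluations in total.

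The proof again uses the profile. After normalization, $g_\rho$ is close to a standard landscape with
$$S_\rho'(m)=\frac{K'(\rho m)}{\sqrt{K'(\rho^2)}},\qquad\beta_\rho=D(\rho^2),\qquad\text{where } D(q)=\frac{qK''(q)}{K'(q)}.\tag{5}$$
Three facts about these formulas drive the argument.

- At $m=\rho$, the profile is increasing exactly when $K'(\rho^2)>\rho^2/(1-\rho^2)$. This is the condition for state evolution to make progress at $q=\rho^2$.
- In that case the profile keeps increasing from $m=\rho$ until $m$ has entered the tame range.
- Reducing the smoothing increases the slope of the profile at every $m>\rho$.

The last fact stops local search from sliding back to overlaps that are not tame. The details are in Appendix A.3.

**Remark 2.** The two sections use the same criterion. For tensor PCA, let $K(q)=(\tau^2/n)\,\mathbb E(q+Z/\sqrt n)^k$, whose lower-order terms are the contributions of the partial traces of $T$. Then $\lambda>\lambda_*$ says exactly that $\inf_{q>0}K'(q)/q>1$.

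**Remark 3.** Cauchy–Schwarz gives $S_\rho'(m)^2\le K'(m^2)$, with equality at $\rho=m$. Thus $\rho=m$ is the best amount of smoothing at overlap $m$. Wherever state evolution moves backwards, the profile is decreasing at every radius.

## References

- [ABC13] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
- [ADGM17] A. Anandkumar, Y. Deng, R. Ge, H. Mobahi. Homotopy analysis for tensor PCA. *COLT*, 2017. arXiv:1610.09322.
- [BCNS22] D. Belius, J. Černý, S. Nakajima, M. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.*, 2022.
- [BCR20] G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. *J. Phys. A*, 2020.
- [BGJ20] G. Ben Arous, R. Gheissari, A. Jagannath. Algorithmic thresholds for tensor PCA. *Ann. Probab.*, 2020.
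- [BMMN19] G. Ben Arous, S. Mei, A. Montanari, M. Nica. The landscape of the spiked tensor model. *Comm. Pure Appl. Math.*, 2019.
- [BN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
- [CS17] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017.
- [DNGL23] A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. *NeurIPS*, 2023.
- [DS26] A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Parts I and II. arXiv:2610.16705, arXiv:2610.38206.
- [Fyo15] Y. V. Fyodorov. High-dimensional random fields and random matrix theory. *Markov Process. Related Fields*, 2015.
- [HLS16] E. Hazan, K. Y. Levy, S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.
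- [HS23] B. Huang, M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.
- [HSS15] S. B. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.
- [JT17] A. Jagannath, I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.*, 2017.
- [Kös08] H. Kösters. On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix. *Electron. Commun. Probab.*, 2008.
- [KX25] P. K. Kothari, J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.
- [Li25] Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904.
- [LML+17] T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.
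- [MF15] H. Mobahi, J. W. Fisher III. A theoretical analysis of optimization by Gaussian continuation. *AAAI*, 2015.
- [RBBC19] V. Ros, G. Ben Arous, G. Biroli, C. Cammarota. Complex energy landscapes in spiked-tensor and simple glassy models. *Phys. Rev. X*, 2019.
- [RM14] E. Richard, A. Montanari. A statistical model for tensor PCA. *NIPS*, 2014.
- [SBC+20] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference. *Phys. Rev. X*, 2020.
- [SKUZ19] S. Sarao Mannelli, F. Krzakala, P. Urbani, L. Zdeborová. Passed & spurious: descent algorithms and local minima in spiked matrix-tensor models. *ICML*, 2019.
- [Sub17] E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.*, 2017.
- [Sub21] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
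- [TS14] R. Tomioka, T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870.
- [WDL26] S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
- [WEM19] A. S. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

## A Omitted Proofs

### A.1 Omitted Proof in Section 2

**Proof of Lemma 1.** The signal term follows because $\langle v,x+ty\rangle$ has the law of $m+tZ$. The covariance of the noise is $\mathbb E\langle x+ty,x'+ty'\rangle^k$, with $y,y'$ independent. For unit vectors with $\langle x,x'\rangle=q$ and small $\theta$, integrating over $y'$ and then $y$ gives
$$\mathbb E\,e^{\theta\langle x+ty,\,x'+ty'\rangle}=(1-\theta^2t^4)^{-n/2}\exp\Big(\frac{\theta q+\theta^2t^2}{1-\theta^2t^4}\Big).$$
So $c_p=0$ when $k-p$ is odd. When $k-p=2d$, the number $c_p$ is $k!/p!$ times the coefficient of $u^d$ in
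$$(1-ut^4)^{-n/2-p}\exp\big(ut^2/(1-ut^4)\big).$$
This coefficient is a fixed homogeneous polynomial of degree $d$ in $nt^4$, $t^4$ and $t^2$, with nonnegative coefficients. Its term in $nt^4=Q^{-2}$ alone is $Q^{-2d}/(2^dd!)$, which matches $Q^{-k}P(Qq)$. If $Q=O(1)$, then $t^2$ and $t^4$ are $o(nt^4)$. If $Q\to\infty$, all three quantities tend to $0$. This proves part 1.

By Wick's formula, $G_t$ is a sum over all sets of $j\ge0$ disjoint pairs of index positions. Each term is $t^{2j}$ times the polynomial obtained by tracing $A$ over those pairs. The traced tensor has independent $\mathcal N(0,n^j)$ entries, and $t^{2j}n^{j/2}=Q^{-j}$. Part 2 now follows from (1). ∎

### A.2 Omitted Proofs in Section 3

We first describe a standard landscape at a fixed point $x$. Write
$$s=\frac1{1-m^2},\qquad a=S'(m),\qquad r=\sum_pp\gamma_pH_p(x),\qquad\nu=r+ma .$$
Let $e=\sqrt s\,(v-mx)$, which is a unit vector in $x^\perp$. Let $M$ be the Euclidean Hessian of $H$ restricted to $x^\perp$. Then
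$$\operatorname{Hess}F(x)=M-\nu I+\frac{S''(m)}{s}\,ee^\top .\tag{6}$$

Rotate $x$ to the last basis vector. The values $H_p(x)$, the gradient on the sphere, and $M$ use the tensor entries with zero, one and two indices different from $n$. These three objects are therefore independent, and:

- $\operatorname{grad}F(x)\sim\mathcal N(ae/\sqrt s,\ I_N/N)$;
- $M$ has the law of $\sqrt{\beta/N}\,X_N$, where $X_N$ is an $N\times N$ GOE matrix with variance $1$ off the diagonal and $2$ on it;
- $r\sim\mathcal N(0,(1+\beta)/N)$, and $1+\beta\le k$.

Let $\mathcal E$ be the event that (1) holds for $A_1,\dots,A_k$. On $\mathcal E$ the first three derivatives of $F$ are $O(L)$. We set $L'=C_0L$ for a large constant $C_0$.

The next lemma is a Kac–Rice bound for approximate critical points.

**Lemma 3.** *Let $1/n\le\eta\le1/10$. Let $\mathcal B$ be a random subset of the sphere such that the event $x\in\mathcal B$ is determined by $x$, $M$ and the values $H_p(x)$. Suppose $\Pr[x\in\mathcal B\mid\nu]\le\pi(m,\nu)$. Let $\sigma=\sigma(m,\nu)$ satisfy $\sigma-\beta\ge c_1\max(\sigma,1)$ for a constant $c_1>0$, and define*
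$$\Phi_\sigma=\log\frac\sigma s-\frac{a^2}s+\frac{\nu^2}{\sigma+\beta}-\frac{(\nu-ma)^2}{1+\beta}.$$
*Consider the event that $\mathcal E$ holds and some $x_0$ with $\|\operatorname{grad}F(x_0)\|\le\eta^4/L'$ has its $(2\eta^2/L')$-neighborhood inside $\mathcal B$. Its probability is at most*
$$n^{O(1)}e^{C\eta N}\int_{-1}^1\int_{\mathbb R}s\,e^{N\Phi_\sigma/2}\,\pi(m,\nu)^{1/2}\,d\nu\,dm,\qquad C=C(k,c_1).$$

**Proof.** Let $h=\eta^3/L'$, and let $\omega$ be the volume of the ball of radius $(1+3\eta)h$ in $\mathbb R^N$. Define
$$Y=\frac1\omega\int_{\mathcal B}\mathbf 1\{\|\operatorname{grad}F(x)\|\le(1+3\eta)h\}\ \big|\det(\operatorname{Hess}F(x)+i\eta I)\big|\,dx .$$

We first show that $Y\ge e^{-5\eta N}$ on the event in question. Let $B=\operatorname{Hess}F(x_0)$, and consider the ellipsoid of $y\in x_0^\perp$ with $\|(B+i\eta I)y\|\le h$. Its points satisfy $\|By\|\le h$ and $\|y\|\le\eta^2/L'$. Map it into the sphere by $x=y+\sqrt{1-\|y\|^2}\,x_0$. This map does not decrease volume, and its image lies in $\mathcal B$. By Taylor's theorem,
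$$\|\operatorname{grad}F(x)\|\le2\|\operatorname{grad}F(x_0)\|+\|By\|+L'\|y\|^2\le(1+3\eta)h .$$
Each eigenvalue of the Hessian moves by at most $L'\|y\|\le\eta^2$. Hence the determinant in $Y$ is at least $(1-\eta)^N|\det(B+i\eta I)|$ in absolute value. The ellipsoid has volume $\omega(1+3\eta)^{-N}/|\det(B+i\eta I)|$, and the claim follows.

By Markov's inequality it remains to bound $\mathbb EY$. On the ball of radius $(1+3\eta)h$, the density of the gradient is at most
$$\Big(\frac N{2\pi}\Big)^{N/2}\exp\Big(-\frac{Na^2}{2s}+2\eta N\Big),\tag{7}$$
because $|a|h\le\eta$. By (6) and the matrix determinant lemma,
$$|\det(\operatorname{Hess}F(x)+i\eta I)|\le(1+L/\eta)\,|\det(M-(\nu-i\eta)I)| .$$

We now use the identity of Kösters [Kös08] for the GOE. For $|z|<1$,
$$\sum_{N\ge0}\frac{z^N}{N!}\,\mathbb E\big[\det(X_N-\mu I)\det(X_N-\mu' I)\big]=\frac{\exp\Big(\frac{\mu\mu'z-(\mu^2+\mu'^2)z^2/2}{1-z^2}\Big)}{(1-z)^{5/2}(1+z)^{1/2}} .$$
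The coefficients of $z^N$ are polynomials in $\mu,\mu'$, so the identity also holds for complex values. Take $\mu=\sqrt{N/\beta}\,(\nu-i\eta)$, $\mu'=\bar\mu$ and $z=\beta/\sigma$. All terms on the left are then nonnegative, so each is at most the right side. Using $N!\le e\sqrt N(N/e)^N$, we get for fixed $\nu$
$$\mathbb E\,|\det(M-(\nu-i\eta)I)|^2\le C\sqrt N\Big(\frac\sigma e\Big)^N\exp\Big(\frac{N\nu^2}{\sigma+\beta}+\frac{N\eta^2}{\sigma-\beta}\Big).\tag{8}$$
The case $\beta=0$ follows by continuity.

Condition on $\nu$, and apply Cauchy–Schwarz to the determinant and the indicator of $\mathcal B$. The density of $\nu$ is at most $\sqrt N\exp(-N(\nu-ma)^2/(2(1+\beta)))$. The area of the points with overlap in $dm$ is at most $C\sqrt N(2\pi e/N)^{N/2}s^{1-N/2}dm$. Multiplying these two factors by (7) and by the square root of (8) gives the lemma. ∎

We also use standard facts about the GOE. The top two eigenvalues of $M$ converge to $2\sqrt\beta$. For $\theta>\sqrt\beta$, the top eigenvalue of $M+\theta ee^\top$ converges to $\theta+\beta/\theta$, and the squared overlap of its eigenvector with $e$ converges to $1-\beta/\theta^2$ [BN11]. By Gaussian concentration, a fixed deviation of these eigenvalues has probability at most $e^{-cN}$, uniformly for bounded $\beta$ and $\theta$.

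**Proof of Lemma 2, part 1.** For unit vectors with inner product $q$,
$$\mathbb E(H(x)-H(x'))^2=\frac2N\sum_p\gamma_p^2(1-q^p)\le\frac{2(1-q)}N=\frac{\|x-x'\|^2}N .$$
By the Sudakov–Fernique comparison with a linear Gaussian field, the expected maximum of $H$ at overlap $m$ is at most $\sqrt{1-m^2}$. Since $\operatorname{Var}H(x)\le1/N$, the maximum exceeds this by $n^{-1/3}$ with probability at most $e^{-cn^{1/3}}$. Take a union bound over $n^2$ equally spaced values of $m$, and use that $H$ is $C$-Lipschitz on $\mathcal E$. ∎

**Proof of Lemma 2, part 2.** Define
$$w=\frac{\nu\sqrt s}{s+\beta},\qquad\theta_1=\sqrt s+\frac\delta s .$$
Let $\delta_1\le c_0/4$ be a small constant depending on $k,c_0,\delta$. For $j\in\{1,2\}$, call $x$ *$j$-regular* if the following hold:

- (R1) $\big||w|-1\big|\le j\delta_1$;
- (R2) $|a-w\,b(m)|\le j\zeta/2$;
- (R3) $|H_p(x)-p\gamma_pr/(1+\beta)|\le j\delta_1$ for all $p$;
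- (R4) $\operatorname{eig}_2(M)\ge-j\delta_1$;
- (R5) $\operatorname{eig}_1(M+\theta_1ee^\top)\ge\theta_1+\beta/\theta_1-j\delta_1$.

Let $\Omega$ be the set of points with $|m|\le1-c_0$ and $\beta(1-m^2)\le1-c_0$. Let $\Omega'$ be the same set with $c_0/2$ in place of $c_0$. On $\Omega'$ the number $s$ is bounded. Let $\mathcal B$ be the set of points of $\Omega'$ that are not $1$-regular.

*Step 1: the exponent.* Using $sm^2=s-1$ and $b=m\sqrt s$, we complete the square in $a$:
$$\Phi_s=-\frac{s+\beta}{s(1+\beta)}\,(a-wb)^2\le-\frac{(a-wb)^2}k .\tag{9}$$
For $\sigma=(1+u)s$ with $u>-1$,
$$\Phi_\sigma-\Phi_s=\log(1+u)-\frac{w^2u}{1+us/(s+\beta)}\le u\Big(1-\frac{w^2}{1+u}\Big).$$
We choose $u=\delta_1$ if $|w|>1+\delta_1$, $u=-\delta_1$ if $|w|<1-\delta_1$, and $u=0$ otherwise. On $\Omega'$ these choices satisfy the condition of Lemma 3 with $c_1=c_0/8$. Outside $\Omega'$ we take $\pi=0$. There are three cases, all with $j=1$.

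- If (R1) fails, then $\Phi_\sigma\le-\delta_1\big||w|-1\big|\le-\delta_1^2$. The first of these bounds also makes the integral over large $|\nu|$ converge.
- If (R1) holds and (R2) fails, then $\Phi_\sigma\le-\zeta^2/(4k)$ by (9).
- If both hold, then $\Phi_\sigma\le0$, and $x\in\mathcal B$ only if one of (R3)–(R5) fails. The differences in (R3) are centered Gaussians of variance at most $1/N$, independent of $r$. The matrix $M$ is also independent of $r$. So we may take $\pi=e^{-c'N}$ for a constant $c'>0$.

The double integral in Lemma 3 is therefore at most $Ce^{-c''\zeta^2N}$ for a constant $c''>0$. Take $\eta$ to be a small constant times $\zeta^2$. Since $\zeta^2N\ge n^{1/3}/2$, the probability in Lemma 3 tends to $0$.

On $\mathcal E$, all quantities in (R1)–(R5) are locally $CL$-Lipschitz on $\Omega'$. Over a distance $2\eta^2/L'$ they change by $O(\eta^2)$, which is less than $\min(\delta_1,\zeta/2)$. So a point of $\Omega$ that is not $2$-regular has its whole neighborhood in $\mathcal B$. We conclude that, with high probability, every $x\in\Omega$ with $\|\operatorname{grad}F(x)\|\le\eta^4/L'$ is $2$-regular. This tolerance is at least $c\zeta^8/L$.

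*Step 2: consequences of regularity.* Let $x\in\Omega$ be a $(c\zeta^8/L)$-local maximizer, and take $c\le\delta_1$. By (6) and eigenvalue interlacing, $\nu\ge\operatorname{eig}_2(M)-\delta_1\ge-3\delta_1$. Since $(s+\beta)/\sqrt s\ge1$, this excludes $w$ near $-1$. So (R1) gives $|w-1|\le2\delta_1$.

By (R2), $|V'(m)|=|a-b|\le2\delta_1|b|+\zeta\le\delta|m|+\zeta$.

Next, $r=\nu-ma=w(1+\beta)/\sqrt s+O(\zeta)$. So (R3) gives $H_p(x)=p\gamma_p\sqrt{1-m^2}+O(\delta_1)$.

Finally, suppose $V''(m)>\delta$. Since $b'=s^{3/2}$, we then have $S''(m)/s>\theta_1$. The function $\theta+\beta/\theta$ has derivative at least $c_0$ for $\theta\ge\sqrt s$, and $\nu=w(\sqrt s+\beta/\sqrt s)$. By (6) and (R5), the top eigenvalue of $\operatorname{Hess}F(x)$ is at least $c_0\delta/s-O(\delta_1)$. For small $\delta_1$ this exceeds $\delta_1$, which is a contradiction. ∎

Large overlaps in tensor PCA are handled by a direct estimate.

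**Lemma 4.** *Let $\tau\ge\lambda n^{k/4}$ and fix $C_1$. With high probability the following hold, uniformly for $t\le C_1n^{-1/4}$.*

1. *On the sphere, $g(x,t)/\tau=m^k+o(1)$.*
2. *Every $n^{-k-3}$-local maximizer with $|m|\ge1/2$ has $m^k=1-o(1)$.*
3. *$\operatorname{Hess}g\preceq-\tau I$ on a cap $\{m\ge1-c\}$.*

**Proof.** By (1) and Lemma 1, the difference $g/\tau-m^k$ and its first two derivatives are $O(n^{-1/4})$. The gradient of $m^k$ on the sphere has norm $k|m|^{k-1}\sqrt{1-m^2}$. So a point as in part 2 has $|m|=1-o(1)$. The Hessian of $m^k$ is $-km^kI+O(1-m^2)$. This gives part 3, and for odd $k$ it excludes $m$ near $-1$. ∎

**Proof of Theorem 3.1.** By Lemma 4 the global maximizer lies in the cap, and the cap contains only one critical point. So it suffices to exclude $n^{-k-3}$-local maximizers with $|m|\le1/2$. This is a statement about the law of $g(\cdot,t)$ on the sphere, so we may work with the standard landscape $F$ in (3). Normalizing only decreases the tolerance, and $L=O(n^k)$.

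*Odd $k$.* Since $\Lambda'(Q)<0$ on $\mathcal I$, we have $\beta\le1-c_0$ for a constant $c_0\in(0,1/2)$. The polynomial $P'$ is even, with nonnegative coefficients and $P'(0)>0$. By (3), there is a constant $\delta>0$ such that for all $m$,
$$S'(m)\ge cn^{-1/4},\qquad S'(m)\ge(1-o(1))\frac{\lambda\,|m|}{\lambda_*^2\sqrt{\Lambda(Q)}}\ge(1+3\delta)|m| .$$
Also $S'(m)/|m|\to\infty$ when $|m|$ is bounded away from $0$. Hence $S'(m)\ge(1+2\delta)|b(m)|$ for all $|m|\le1/2$, and there
$$V'(m)-\delta|m|\ge S'(m)-(1+\delta)|b(m)|\ge\frac{\delta}{1+2\delta}\,S'(m)>n^{-1/3}.$$
Apply Lemma 2 with $\zeta=n^{-1/3}$. Its tolerance exceeds $n^{-k-3}$ for large $n$, so there is no approximate local maximizer with $|m|\le1/2$.

*Even $k$.* Let $W=(A_2+A_2^\top)/\sqrt{2N}$, so that $\|W\|=2+o(1)$. By (3) and (1), $H(x)$ differs from $\frac12x^\top Wx$ by a polynomial whose first two derivatives are $O(Q_0)$.

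Let $x$ be an approximate local maximizer, and set $\theta=S'(m)/m$ and $B=W+\theta vv^\top$. The polynomial $S'$ is odd with nonnegative coefficients, so $S''(m)\ge\theta$. If $Q_0$ is small, then (3) gives $\theta\ge\theta_0$, where $\theta_0=(1+\lambda/\lambda_*)/2>1$.

The first-order condition says $\|(B-\nu I)x\|=O(Q_0)$. The second-order condition gives $B-\nu I\preceq O(Q_0)I$ on $x^\perp$. Together they imply
$$\operatorname{eig}_1(B)\le\nu+O(Q_0)\le x^\top Bx+O(Q_0)\le2+\theta m^2+O(Q_0).$$
On the other hand, $\operatorname{eig}_1(B)\ge\operatorname{eig}_1(W+\theta_0vv^\top)=\theta_0+1/\theta_0-o(1)$, and $\operatorname{eig}_1(B)\ge\theta-3$. For small $Q_0$ we obtain $\theta m^2\ge c$ and $\theta(1-m^2)\le6$.

If $|m|\le1/2$, these give $\theta\le8$ and $m^2\ge c/8$. But then $|m|/t\to\infty$, so $\theta\to\infty$ by (3). This is a contradiction. ∎

**Proof of Theorem 3.2.** At the radius covered by Theorem 3.1, the iterate has $m^k=1-o(1)$, whatever happened earlier. All later radii are covered by Lemma 4.

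If an iterate has $m^k=1-o(1)$, then its value at the next radius is $(1-o(1))\tau$. Local search does not decrease this value, so it ends at a point with $|m|\ge1/2$. By part 2 of Lemma 4, that point again has $m^k=1-o(1)$. The error in part 2 is uniform, so errors do not accumulate.

At $t=0$ the output and the global maximizer lie in the same cap. By part 3 of Lemma 4, their distance is at most $\varepsilon/\tau$. At the global maximizer, stationarity and (1) give $\tau k|m|^{k-1}\sqrt{1-m^2}\le C\sqrt n$. So its overlap is $1-O(n/\tau^2)$. ∎

Theorem 3.3 includes radii at which small overlaps are not tame. For these we use two known results on ground states.

**Fact A [CS17, JT17].** *Let $H^\circ=\sum_{p=2}^k\gamma_pH_p$ with fixed weights, not all zero, and let $\xi^\circ(q)=\sum_{p\ge2}\gamma_p^2q^p$. For a unit vector $z$ and $h\ge0$, the maximum of $H^\circ(x)+h\langle z,x\rangle$ converges in probability to*
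$$\Gamma(h)=\frac12\inf_\phi\Big\{h^2\phi(0)+\int_0^1\Big((\xi^\circ)''\phi+\frac1\phi\Big)dq\Big\}.$$
*The infimum is over positive, continuous, nonincreasing, concave functions $\phi$ on $[0,1]$.*

**Fact B [ABC13, Sub17].** *For $k\ge3$, the maximum of $H_k$ converges in probability to the zero $E_0$ of the complexity function. Explicitly, $E_0=\sqrt{(k-1)/k}\,(y+1/y)$ for a number $y>1$ that satisfies $\log((k-1)y^2)+1+y^{-2}=E_0^2$.*

**Proof of Theorem 3.3.** We again work with the standard landscape $F=S+H$. By passing to subsequences, we may assume that $Q$ converges to some $Q_\infty\in[0,\infty]$.

**Case 1: $Q_\infty<\infty$.** Let $\xi(q)$ be the limit of $\sum_p\gamma_p^2q^p$. By (3), $\xi'(q)=P'(Q_\infty q)/P'(Q_\infty)$. In particular $\gamma_1$ has a positive limit $\gamma$. Define
$$\chi^2=\sup_{0<q\le1}\frac q{\xi'(q)} .$$

*Step 1: choosing a band.* We find $m_1=\Theta(n^{-1/4})$ such that $a_1=S'(m_1)$ satisfies
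$$\lim\chi a_1/m_1<1.\tag{10}$$
If $Q_\infty=0$, then $\chi=1$. The choice $m_1=2\lambda\sqrt{P'(0)}\,n^{-1/4}$ makes the limit $1/2$, by (3).

If $Q_\infty>0$, then $q/\xi'(q)=\Lambda(Q_\infty)/\Lambda(Q_\infty q)$. Take $m_1=tQ_c$. The limit in (10) is then
$$\frac{\lambda}{\lambda_*^2\sqrt{\Lambda(\min(Q_\infty,Q_c))}} .$$
This is less than $1$ if $\lambda<\lambda_*$, and also if $\lambda>\lambda_*$ and $Q_\infty<Q_f$.

*Step 2: the response to an external field.* For $Q_\infty>0$ and $h>\gamma$, we claim that
$$\Gamma(h)\le\Gamma(\gamma)+\chi\,(h^2-\gamma^2)/2.\tag{11}$$
Given an admissible $\phi$, let $\tilde\phi=\min(\phi,\chi)$, which is also admissible. The difference $\psi=\phi-\tilde\phi$ is nonnegative and nonincreasing, and $1/\tilde\phi-1/\phi\le\psi/\chi^2$. At $h=\gamma$, replacing $\phi$ by $\tilde\phi$ lowers the expression in braces in Fact A by at least
$$\gamma^2\psi(0)+\int_0^1(\xi''-\chi^{-2})\,\psi\,dq=\int_0^{\psi(0)}\Big(\xi'(q_u)-\frac{q_u}{\chi^2}\Big)du\ge0 .$$
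Here $q_u$ is the length of the interval $\{\psi>u\}$. So the infimum for $\Gamma(\gamma)$ can be restricted to $\phi(0)\le\chi$. Using the same functions for $\Gamma(h)$ gives (11).

*Step 3: the response in the direction $v$.* Let $x_0$ maximize $H$, and let $x_1$ maximize $H(x)+a_1\langle v,x\rangle$. Write the latter function as $H^\circ(x)+\langle z,x\rangle$, where $z=\gamma_1A_1/\sqrt N+a_1v$ is independent of $H^\circ$. The maximum is a convex function of $z$, so it is differentiable almost everywhere. Hence $x_1$ is almost surely unique, and the same holds for $x_0$.

Let $\hat z=z/\|z\|$, and let $E(h)$ be the maximum of $H^\circ(x)+h\langle\hat z,x\rangle$. For any $\epsilon>0$,
$$\epsilon\,\langle\hat z,x_1\rangle\le E(\|z\|+\epsilon)-E(\|z\|).$$
We have $\|z\|\to\gamma$. By (1), replacing the weights of $H^\circ$ by their limits changes $E$ by $o(1)$. So Fact A and (11), with $\epsilon$ arbitrarily small, give $\langle\hat z,x_1\rangle\le\chi\gamma+o(1)$ with high probability. When $Q_\infty=0$ this bound is trivial, because $\chi\gamma=1$.

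Given $z$, the law of $x_1$ is invariant under rotations that fix $z$. So with high probability,
$$\langle v,x_1\rangle=\langle v,\hat z\rangle\langle\hat z,x_1\rangle+o(n^{-1/4}),\qquad\langle v,\hat z\rangle=(1+o(1))\,a_1/\gamma .$$
By (10), $\langle v,x_1\rangle<m_1$. The point $x_0$ is uniformly distributed, so $\langle v,x_0\rangle=o(n^{-1/4})$. Adding the optimality inequalities of $x_0$ and $x_1$ gives $\langle v,x_1\rangle\ge\langle v,x_0\rangle$. Thus both points lie in the open band $|m|<m_1$.

*Step 4: the maximum over the band is interior.* On $(-m_1,m_1)$ we have $0<S'<a_1$. If $x$ has overlap $m_1$, then
$$F(x_1)-F(x)\ge\int_{\langle v,x_1\rangle}^{m_1}(a_1-S'(m))\,dm>0 .$$
If $x$ has overlap $-m_1$, then $F(x_0)>F(x)$, because $x_0$ maximizes $H$ and $S$ is increasing. So the maximum of $F$ over the closed band is attained in the interior. It is a local maximizer with $|m|=O(n^{-1/4})$.

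**Case 2: $Q_\infty=\infty$.** By Lemma 1 and (1), $H$ differs from $H_k/\sqrt k$ by $o(1)$, together with its first three derivatives.

We first show that the global maximizer $x_0$ of $H_k/\sqrt k$ is well conditioned. This function is a standard landscape with $S=0$, $\beta=k-1$ and $\nu=\sqrt k\,H_k(x)$. By Fact B, the value of $\nu$ at $x_0$ converges to $\nu_0=\sqrt\beta\,(y+1/y)$. Write $\nu_0=2\sqrt\beta+4d$, where $d>0$. Apply Lemma 3 with $\sigma=\beta y^2$ and
$$\mathcal B=\{|\nu-\nu_0|\le2\delta,\ \operatorname{eig}_1(M)\ge2\sqrt\beta+d\}.$$
For these values of $\nu$,
$$\Phi_\sigma+\log s=\log(\beta y^2)+1+y^{-2}-E_0^2+O(\delta)=O(\delta),$$
and $\pi\le e^{-cN}$ with $c$ depending only on $k$. For small constants $\delta$ and $\eta$, the bound in Lemma 3 tends to $0$. So with high probability $\operatorname{eig}_1(M)<2\sqrt\beta+2d$ at $x_0$, and the Hessian there is at most $-dI$.

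It follows that $H$ has a local maximizer $x_1$ within $o(1)$ of $x_0$, and that $\operatorname{Hess}H\preceq-(d/2)I$ on a ball of constant radius around $x_1$. This construction commutes with rotations, if ties for $x_0$ are broken at random. So $\langle v,x_1\rangle=o(n^{-1/4})$ with high probability.

Consider the geodesic ball of radius $\epsilon n^{-1/4}$ around $x_1$. On its boundary, $H\le H(x_1)-d\epsilon^2n^{-1/2}/4$. Since $t=o(n^{-1/4})$, inside the ball we have
$$|S'(m)|\le Cn^{(k-2)/4}\big(|m|^{k-1}+t^{k-1}\big)\le C'\epsilon^{k-1}n^{-1/4}.$$
So $S$ varies by $O(\epsilon^kn^{-1/2})$ on the ball. For a small constant $\epsilon$, the maximum of $F$ over the ball is interior, and it is the required local maximizer. ∎

### A.3 Omitted Proof in Section 4

**Proof of Theorem 4.1.** Let $\alpha_\rho=\rho\sqrt{K'(\rho^2)}$. Let $F_\rho$ be the standard landscape with
$$S_\rho(m)=K(\rho m)/\alpha_\rho,\qquad\gamma_p(\rho)=\kappa_p\rho^p/\alpha_\rho,$$
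built from the noise tensors of the model. Write $V_\rho$ for its profile. These parameters satisfy (5) and extend smoothly to $\rho=0$.

Fix $\rho>0$. Then $t^2=O(1/n)$, so we can apply part 2 of Lemma 1 to each $T_p$. It shows that $g_\rho/\alpha_\rho-F_\rho$ is $o(1)$, together with its first two derivatives. We use only finitely many values of $\rho$. So, up to $o(1)$ errors, we may regard each local search as running on $F_{\rho_j}$.

The number $D(q)$ is the mean of $p-1$ under weights proportional to $p\kappa_p^2q^{p-1}$, and $qD'(q)$ is the variance. So $D$ is nondecreasing, and $D'>0$ on $(0,1]$ unless $K$ is a monomial. From (5),
$$m\,\partial_m\log\frac{S_\rho'(m)}{b(m)}=D(\rho m)-\frac1{1-m^2},\qquad\rho\,\partial_\rho\log S'_\rho(m)=D(\rho m)-D(\rho^2).\tag{12}$$

*Step 1: a strip without critical points.* Let $\ell(\rho)$ be the smallest $m\ge\rho$ with $\beta_\rho(1-m^2)\le1$. On $[0,\bar\rho]$ this function is continuous, nondecreasing and less than $1$. Also $\ell(0)=0$, since $\beta_0\in\{0,1\}$.

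The ratio $b/S'_\rho$ extends continuously to $[0,\bar\rho]\times[0,1)$. We claim that it is less than $1$ at $m=\ell(\rho)$.

- For $\rho>0$ it is less than $1$ at $m=\rho$, because $\rho^2<q_*$. For $\rho\le m<\ell(\rho)$ we have $D(\rho m)\ge\beta_\rho>1/(1-m^2)$. By (12), the ratio decreases on this interval.
- For $\rho=0$ the ratio at $m=0$ is $0$ if $\kappa_1>0$. Otherwise it is $(2\kappa_2^2)^{-1/2}<1$.

By compactness there is $\delta>0$, with $\ell(\bar\rho)+5\delta<1$, such that
$$V_\rho'(m)>0\qquad\text{for }0\le\rho\le\bar\rho\text{ and }\ell(\rho)<m\le\ell(\rho)+5\delta.\tag{13}$$

For $m\ge\ell(\rho)+\delta$ we have $\beta_\rho(1-m^2)\le1-\delta^2$. Also $\|\operatorname{grad}F_\rho(v)\|\to1$, and the gradient is $C$-Lipschitz uniformly in $\rho$. So there is a constant $c_0\le\delta^2$ such that, with high probability, no point with $m>1-c_0$ has gradient norm below $1/2$. Therefore Lemma 2 applies to all approximate local maximizers with $m\ge\ell(\rho)+\delta$.

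*Step 2: checkpoints.* Call $\rho$ *generic* if every critical point of $V_\rho$ in $(\rho,1)$ is nondegenerate. If $\rho=0$, or if $K$ is a monomial, then $S_\rho'$ is constant or linear, and $\rho$ is generic by inspection.

Otherwise (12) gives $\partial_\rho V'_\rho(m)>0$ for $m>\rho>0$. The zero set of $V'_\rho(m)$ is then locally a graph $\rho=\psi(m)$, and degenerate critical points of $V_\rho$ are critical points of $\psi$. By Sard's theorem, almost every $\rho$ is generic.

Choose generic values $0=\rho^{(0)}<\dots<\rho^{(I)}<\bar\rho$, and set $\rho^{(I+1)}=\bar\rho$. We choose them so that $\ell$ increases by at most $\delta$ between consecutive values.

**Claim.** *There are $d,\delta_1>0$ with the following property. Suppose $\rho\in[0,\bar\rho]$ is within $\delta_1$ of some $\rho^{(i)}$ with $i\le I$. Suppose also that*
$$\ell(\rho)+\delta\le m\le1-c_0,\qquad|V_\rho'(m)|\le\delta_1,\qquad V_\rho''(m)\le\delta_1 .$$
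*Then there is $m'\in[\ell(\rho)+4\delta,\,m)$ with $V_\rho(m')\le V_\rho(m)-d$.*

If the Claim were false, we could take counterexamples with $d,\delta_1\to0$ that converge to a point $(\rho^{(i)},m^*)$. By genericity, $m^*$ is a strict local maximizer of $V_{\rho^{(i)}}$. By (13), $m^*>\ell(\rho^{(i)})+5\delta$. A fixed $m'$ slightly below $m^*$ then works for all late terms of the sequence, which is a contradiction.

*Step 3: the iterates.* Let $J$ be large. Write $F_j,V_j$ for $F_{\rho_j},V_{\rho_j}$, and $m_j$ for the overlap of $x^j$. Apply Lemma 2 to each $F_j$ with $\rho_j\le\bar\rho$, taking both of its accuracy parameters to be constants much smaller than $\min(\delta_1,J^{-2})$. Then choose $\varepsilon\le J^{-2}$ so small that every $\varepsilon$-local maximizer of $g_{\rho_j}$, for $j\ge1$, meets the tolerance of that lemma for $F_j$. The starting point $x^0$ is an $o(1)$-local maximizer of $F_0$. All high probability events are now fixed, and the rest of the argument is deterministic.

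Call $j$ *good* if $m_j\ge\ell(\rho_j)+\delta$. If $j$ is good, Lemma 2 gives $|V_j'(m_j)|\le\delta_1$ and $V_j''(m_j)\le\delta_1$. It also determines each $H_p(x^j)$ up to $J^{-2}$. Since $\sum_pp\gamma_p(\rho)^2=1$ for all $\rho$,
$$\sum_pp\,\gamma_p(\rho_j)\gamma_p(\rho_{j+1})=1-\frac12\sum_pp\big(\gamma_p(\rho_{j+1})-\gamma_p(\rho_j)\big)^2\ge1-CJ^{-2}.$$
It follows that, for good $j$,
$$F_{j+1}(x^j)\ge V_{j+1}(m_j)-CJ^{-2}.\tag{14}$$
Here and below, $C$ does not depend on $J$.

The index $0$ is good. Indeed, $m_0$ converges to $\kappa_1/\sqrt{1+\kappa_1^2}$ if $\kappa_1>0$, and to $\sqrt{1-1/(2\kappa_2^2)}$ otherwise. In both cases the limit is a positive zero of $V_0'$, so it exceeds $5\delta$ by (13).

*Step 4: from one checkpoint to the next.* Let $j_i=\lfloor J\rho^{(i)}\rfloor$. Suppose $j_i$ is good, where $i\le I$. For large $J$ the Claim applies at $(\rho_{j_i},m_{j_i})$ and gives a level $m'$. Also $\ell$ increases by at most $2\delta$ from $\rho_{j_i}$ to $\rho_{j_{i+1}}$. Hence
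$$m'\ge\ell(\rho_j)+2\delta\qquad\text{for }j_i\le j\le j_{i+1}.\tag{15}$$

Let $d_j=V_j(m_j)-V_j(m')$. We show by induction, over the same range of $j$, that
$$m_j>m'\qquad\text{and}\qquad d_j\ge d-C'(j-j_i)J^{-2}\ge d/2 .$$
The last inequality holds when $J\ge2C'/d$. The case $j=j_i$ is the Claim.

Assume the statement for some $j<j_{i+1}$. By (15), $j$ is good and $m'\ge\rho_{j+1}$. The second identity in (12) then gives $V_{j+1}'\ge V_j'$ on $[m',m_j]$. Together with (14), this yields
$$F_{j+1}(x^j)\ge V_{j+1}(m')+d_j-CJ^{-2}.\tag{16}$$
Every point of the next local search satisfies the same lower bound, up to $o(1)$.

Suppose the search reached overlap at most $m'$. The first such point would have overlap in $[m'-\varepsilon,m']$. By part 1 of Lemma 2, its value would be at most $V_{j+1}(m')+C\varepsilon+o(1)$. For large $J$ this contradicts (16), because $d_j\ge d/2$. Hence $m_{j+1}>m'$.

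Part 1 of Lemma 2 also gives $V_{j+1}(m_{j+1})\ge F_{j+1}(x^{j+1})-o(1)$. With (16), this shows $d_{j+1}\ge d_j-C'J^{-2}$ for $C'=C+1$. This completes the induction.

By (15), all indices from $j_i$ to $j_{i+1}$ are good. Repeating the argument for $i=0,\dots,I$ shows that every $j$ with $\rho_j\le\bar\rho$ is good. In particular $m_j\ge\ell(\rho_j)\ge\rho_j$. ∎
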